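# Limits of Accelerated Federated Learning with Summed Updates and Uncontrolled Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Federated Learning server often sees only the sum of the client updates, and it does not control who sends them. Grudzień, Malinovsky and Richtárik (2023) obtain the round complexity $\mathcal O\big((M/C+\sqrt{\kappa M/C})\log\frac1\varepsilon\big)$ for $M$ clients, cohort size $C$ and condition number $\kappa$. When participation probabilities are known this rate is loose, since $M/C+\sqrt\kappa$ is attainable for large $M$. We show that it becomes optimal once $\mathcal O(C)$ honest but unmarked volunteers may join each random cohort. For very large $M$, our lower bound covers every anonymous, coordinate-free method that aggregates by summation, with unlimited Local Training, memory and message length. For linear methods, including those with unbiased compression, it holds for polynomially large $M$ with volunteers fixed in advance. We give a matching upper bound. We also show that a server that sees individual updates recovers $M/C+\sqrt\kappa$. Summation can therefore cost a factor of $\sqrt{M/C}$ in rounds.

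## 1 Introduction

In Federated Learning, a server and $M$ clients solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where only client $m$ has access to $f_m$. We take each $f_m$ to be $L$-smooth and $\mu$-strongly convex, write $\kappa=L/\mu$, and denote the solution by $x^\star$. In round $t$ only a cohort $S^t\subseteq[M]$ communicates. Its nominal size is $C=pM$. The rate studied in this paper is

$$T_\star:=\frac MC+\sqrt{\frac MC\,\kappa}=\frac1p+\sqrt{\frac\kappa p}.$$

### 1.1 Accelerated Local Training

ProxSkip (Mishchenko et al., 2022) showed that Local Training can accelerate communication. The methods 5GCS-CC and 5GCS-AB of Grudzień et al. (2023) add compression and general Client Sampling, respectively. With uniform probabilities and no compression, both need $\mathcal O(T_\star\log\frac1\varepsilon)$ rounds.

Two positions taken in that paper motivate ours. First, it rejects compressors that require clients to coordinate, on privacy grounds. Its clients act separately and its server needs only a sum, as in secure aggregation (Bonawitz et al., 2017). Second, its Section 5.2 treats participation probabilities as quantities that the server may estimate but cannot choose. The analysis nevertheless uses their exact values.

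### 1.2 Uncontrolled Client Sampling

A client's availability changes over time and can be correlated with its data (Eichner et al., 2019). Methods for unknown participation store old updates (Gu et al., 2021), reweight clients by their attendance (Wang and Ji, 2024; Xiang et al., 2026), or track gradients (Ying et al., 2025). These works do not give accelerated rates.

Our model is a mild one. Nature draws a uniform random cohort, nobody drops out, and some additional honest clients join. This is a monotone adversary in the sense of Blum and Spencer (1995).

### 1.3 Known Limits

**Lower bounds.** Under full participation, methods with unlimited Local Training that obey a span condition need $\Omega(\sqrt\kappa)$ rounds (Arjevani and Shamir, 2015). The finite-sum bound of Woodworth and Srebro (2016) gives $\Omega((M+\sqrt{M\kappa})/C)$ rounds with one oracle call per participant. For $M\ge p^{-2}$, these bounds amount to $1/p+\sqrt\kappa$. Arjevani (2017) studies a different loss of information, in which the index of the sampled function is hidden.

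**Upper bounds.** With independent unbiased compressors of variance $\omega$, ADIANA needs $\widetilde{\mathcal O}(\omega+(1+\omega/\sqrt M)\sqrt\kappa)$ rounds (He et al., 2023). Participation with known probability $p$ is such a compressor, with $\omega=1/p-1$. For $M\ge p^{-2}$ this gives $\widetilde{\mathcal O}(1/p+\sqrt\kappa)$ using only sums.

## 2 Contributions

These results suggest that the factor $\sqrt{M/C}$ in $T_\star$ can be removed whenever the population is large. We ask whether it can still be removed if the server sees only sums and participation is not exactly known.

- **A lower bound of order $T_\star$.** With at most $6C$ volunteers per round, symmetric methods (Theorem 4.1) and linear methods (Theorem 4.2) need $\Omega(T_\star\log\frac1\varepsilon)$ rounds on large populations. This exceeds the bounds of Section 1.3 by a factor of up to $\sqrt{M/C}$. The proof uses a new instance on which the volunteers cancel the long-range information in the sum.
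- **A matching method.** One method that is both symmetric and linear attains the bound, with no extra logarithm (Theorem 5.1).
- **A separation.** If the server sees individual updates, no number of volunteers prevents the rate $M/C+\sqrt\kappa$ (Theorem 5.3).

For large $M$, with logarithms omitted, the round complexities are as follows.

| The server sees | No volunteers | At most $6C$ volunteers |
|---|---|---|
| sums | $\mathcal O(M/C+\sqrt\kappa)$, known | $\Theta(M/C+\sqrt{\kappa M/C})$, this paper |
| individual updates | $\mathcal O(M/C+\sqrt\kappa)$, known | $\mathcal O(M/C+\sqrt\kappa)$, this paper |

## 3 Preliminaries

### 3.1 Description of the methods

A method may depend on $M,p,L,\mu,d$ and the horizon $T$. It runs rounds $0,1,\dots,T$ and outputs $x^T$. The *record* of client $m$ is the sequence of indicators $\chi_m^t=\mathbf 1\{m\in S^t\}$.

**Definition 1 (Symmetric method).** In round $t$ the server broadcasts a finite list $B^t$ of vectors and scalars. Each $m\in S^t$ forms a list $\mathcal C_t(f_m,\chi_m^{0:t},B^{0:t})$, using a map $\mathcal C_t$ common to all clients. The server receives the sum of these lists, divided by $M$. We require the following.

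1. Every broadcast vector, and the output, lies in the span of the vectors received so far.
2. For every orthogonal $U$, we have $\mathcal C_t(f\circ U^\top,\chi,UB)=U\,\mathcal C_t(f,\chi,B)$. Here $U$ acts on vectors and leaves scalars unchanged.

The server's coefficients are unrestricted and may be random. Clients may solve local problems exactly, keep any state, clip by norm, and choose weights from their data and records. The class contains 5GCS-AB with a common dual stepsize and a deterministic coordinate-free local solver, even if $p_m$ is replaced by an estimate computed from the client's record. It also contains SCAFFOLD (Karimireddy et al., 2020) with exact gradients.

**Definition 2 (Linear method).** On quadratics $f_m(x)=\frac12x^\top H_mx-b_m^\top x$, the server and the clients store lists of vectors, initially zero. In round $t$, each client updates its list and, if it participates, sends a list.

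Each new client vector has the form $\sum_i\phi_i(H_m)w_i$, plus noise that has mean zero given the past and the cohort. The $w_i$ range over $b_m$, the client's list and the server's list. The scalar functions $\phi_i$ depend only on $t$ and $\chi_m^t$.

The server's new list and its output are linear combinations of its old list and the summed messages. All coefficients and functions are fixed in advance, possibly by a random choice among finitely many options.

This class contains 5GCS-AB and 5GCS-CC with any parameters common to all clients, any unbiased compressors, and exact or fixed-stepsize gradient solvers. It allows arbitrary time-varying server momentum.

### 3.2 Assumptions

**Assumption 1.** Every $f_m$ is $L$-smooth and $\mu$-strongly convex.

As in Grudzień et al. (2023), put $F_m(x)=\frac1M\big(f_m(x)-\frac\mu2\|x\|^2\big)$. Then $F_m$ is convex and $\frac LM$-smooth, and $f=\sum_mF_m+\frac\mu2\|\cdot\|^2$.

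**Assumption 2 (Independent Sampling with volunteers).** Round $0$ initializes the method, with $S^0=[M]$. In round $t\ge1$, a set $R^t$ contains each client with probability $p$, independently of the other clients, the past and the current broadcast. The cohort satisfies

$$R^t\subseteq S^t,\qquad |S^t\setminus R^t|\le 6C.$$

It may depend on the functions, the past and $R^t$. Neither the server nor the clients are told $R^t$.

## 4 Lower Bounds

Throughout this section, $0<p\le1/8$ and $\kappa\ge9$.

### 4.1 Symmetric Methods

**Theorem 4.1.** For every $T\ge 0$ there are $d$ and $M_0$ with the following property. For every multiple $M$ of $M_0$, there are quadratics satisfying Assumption 1, with $x^\star\neq0$, and cohorts satisfying Assumption 2, on which every symmetric method has

$$\mathbb E\|x^T-x^\star\|^2\ge\frac1{100}\exp\Big(-\frac{100\,T}{T_\star}\Big)\|x^\star\|^2 .$$

The instance is a chain of coordinates cut into windows of length about $1/p$. Most client losses link the two ends of a window directly, so an unbiased sum crosses the window in one round.

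The volunteers of round $t$ are the clients whose link changes sign at coordinate $t$. On the coordinates discovered so far they look like the other clients, so they behave in the same way. Their messages then cancel the others' messages on every coordinate beyond $t$. The server discovers one coordinate per round, while $x^\star$ is spread over about $T_\star$ coordinates.

Estimating probabilities from attendance does not expose the bias. In the construction, the records are distributed across the population exactly as sequences of independent, identical coin flips.

### 4.2 Linear Methods and Compression

The number $M_0$ above is at least exponential in $T$, and the cohorts react to $R^t$ in order to remove sampling noise. For linear methods neither feature is needed.

**Theorem 4.2.** For every $T\ge0$ there is $d$ with the following property. Let $M\ge32(T+2)^4/p$ and fix a linear method. There are quadratics satisfying Assumption 1, with $x^\star\ne0$, and deterministic sets $W^t$ of size at most $4C$, such that for $S^t=R^t\cup W^t$,

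$$\mathbb E\|x^T-x^\star\|^2\ge\frac1{1000\,\kappa^4}\exp\Big(-\frac{100\,T}{T_\star}\Big)\|x^\star\|^2 .$$

These cohorts are ordinary Independent Sampling, with probabilities $p_m^t\in\{p,1\}$ fixed in advance.

**Corollary 4.3.** Let $0<\varepsilon\le\kappa^{-10}$. A method that guarantees $\mathbb E\|x^T-x^\star\|^2\le\varepsilon\|x^\star\|^2$ under Assumptions 1 and 2, in every dimension, needs

$$T\ge\frac1{500}\Big(\frac MC+\sqrt{\frac MC\frac L\mu}\Big)\log\frac1\varepsilon$$

communication rounds. At fixed $p$, this holds for symmetric methods for infinitely many $M$. It holds for linear methods for all $M\ge32(T_\star\log\frac1\varepsilon)^4/p$.

## 5 Upper Bounds

Both of our methods keep an affine function $\ell_m\le F_m$ for each client, with slope $u_m$. For $\lambda\ge\mu$ and a center $c$, define the model and its minimizer by

$$\mathcal M(x)=\sum_m\ell_m(x)+\frac\mu2\|x\|^2+\frac\lambda2\|x-c\|^2,\qquad z=\frac{\lambda c-\sum_mu_m}{\lambda+\mu}.\tag{2}$$

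> **Algorithm 1.** Input: $\lambda$ and an epoch length $N$. Put $\alpha=\frac12\sqrt{\mu/(\lambda+\mu)}$ and $\beta=\frac{1-\alpha}{1+\alpha}$.
>
> In round $0$, let $\ell_m$ be the tangent of $F_m$ at $0$. Put $c^0=y^0=0$. For $k=0,1,\dots$:
>
> 1. If $k\ge1$, run $N$ rounds of Option I or Option II with center $c^k$.
> 2. With $z$ from (2) at $c=c^k$, put $y^{k+1}=\frac34c^k+\frac14z$ and $c^{k+1}=y^{k+1}+\beta(y^{k+1}-y^k)$.
>
> **Option I (sums).** Broadcast $z$. Each participant replaces $\ell_m$ by the tangent of $F_m$ at $z$ and sends the change in $u_m$.
>
> **Option II (individual updates).** Start the epoch with $w=z$. In its $i$-th round, put $\tau=2/(i+1)$ and broadcast $\hat x=(1-\tau)w+\tau z$. Each participant sends the tangent $\hat\ell_m$ of $F_m$ at $\hat x$. The server replaces each participant's $\ell_m$ by a convex combination of $\ell_m$ and $\hat\ell_m$, choosing the $|S^t|$ weights jointly to maximize $\min\mathcal M$. It then recomputes $z$ and puts $w\leftarrow(1-\tau)w+\tau z$.

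Option I is a variant of Catalyst applied to MISO (Lin et al., 2015). Our analysis avoids Catalyst's extra logarithm, which Carmon et al. (2022) removed by other means. Option II uses the query rule of accelerated dual and bundle methods (Shalev-Shwartz and Zhang, 2013; Lan, 2015). Data-dependent reweighting against a monotone adversary appears in Kelner et al. (2023).

### 5.1 Summed Updates

**Theorem 5.1.** Let Assumptions 1 and 2 hold and let $M\ge p^{-2}$. Run Algorithm 1 with Option I, $\lambda=\max\{\mu,16pL\}$ and $N=\lceil17/p\rceil$. Then

$$\mathbb E\|y^k-x^\star\|^2\le32\kappa^2(1-\alpha)^k\|x^\star\|^2.\tag{3}$$

This method is both symmetric and linear, and $N/\alpha=\mathcal O(T_\star)$. It therefore matches Corollary 4.3.

**Corollary 5.2.** In the setting of Corollary 4.3, with $M\ge p^{-2}$, the optimal number of rounds in either class is

$$\Theta\Big(\Big(\frac MC+\sqrt{\frac MC\frac L\mu}\Big)\log\frac1\varepsilon\Big).$$

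### 5.2 Individual Updates

**Theorem 5.3.** Let Assumptions 1 and 2 hold, with no limit on the number of volunteers, and let $M\ge p^{-2}$. Run Algorithm 1 with Option II, $\lambda=\max\{\mu,8p^2L\}$ and $N=\lceil1000/p\rceil$. Then (3) holds, so relative accuracy $\varepsilon$ is reached in

$$\mathcal O\Big(\Big(\frac MC+\sqrt{\frac L\mu}\Big)\log\frac{2\kappa}\varepsilon\Big)$$

communication rounds.

For $\kappa\ge p^{-2}$ this beats Corollary 4.3 by a factor of order $\sqrt{M/C}$. Each participant sends only one gradient and one scalar. The gain comes from weighting the messages after comparing them with one another.

## 6 Limitations

The lower bounds need high dimension and a large population. They do not cover rules that depend on client identities, biased coordinate-wise operations such as Top-$k$, or servers that query outside the span. For nonlinear methods we have no such bound at polynomial $M$. We also do not determine the complexity when all probabilities stay within a constant factor of $p$. Finally, it is the *rate* of 5GCS-AB that we prove optimal. We do not claim that 5GCS-AB itself tolerates volunteers.

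# Supplementary Materials

## A Basic Inequalities

### A.1 Nonnegative smooth functions

Suppose $\phi\ge0$ and $\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. Minimizing over $y$, and then applying Young's inequality, gives

$$\|\nabla\phi(x)\|^2\le2L\phi(x),\qquad\phi(y)\le2\phi(x)+L\|y-x\|^2.\tag{4}$$

### A.2 Polynomials on a grid

The following argument goes back to Ehlich and Zeller (1964).

**Lemma A.1.** Let $P$ be a vector-valued polynomial of degree at most $K$ on an interval $I$. Suppose each point of $I$ is within $|I|/(4K^2)$ of a point of $I$ at which $\|P\|\le\delta$. Then $\|P\|\le2\delta$ on $I$.

*Proof.* Let $s=\max_I\|P\|$. Markov's inequality for polynomials, applied to $\langle v,P\rangle$ for unit vectors $v$, gives $\|P'\|\le2K^2s/|I|$ on $I$. Hence $s\le\delta+s/2$. ∎

## B The Hard Instance

Chain instances come from Nesterov (2004), and the split into odd and even links from Arjevani and Shamir (2015). The new ingredient is to place sign changes inside each link and tie them to participation times.

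### B.1 Construction

Put $n=\lfloor1/(8p)\rfloor$ and $\pi=1/(4n)$, so that $\frac1{16p}\le n\le\frac1{8p}$. Fix $\rho\in[p,\frac1{8n-2}]$ and put $r=(4n-1)\rho\in(0,\frac12]$. Then

$$(1-\pi)\rho-\pi r=0.\tag{5}$$

Let $J$ be a large integer with $Jn>T$, and let $d=J(n+1)$. Take an orthonormal basis $e_0,\dots,e_{Jn-1},e'_0,\dots,e'_{J-1}$, and put $e_{Jn}=0$. Write $V_t=\operatorname{span}(e_0,\dots,e_t)$ and $V_{-1}=\{0\}$.

A *type* is a triple $\theta=(b,s,A)$ with $b\in\{0,1\}$, $s\in\{-1,1\}$ and $A\subseteq\{1,\dots,Jn-1\}$. Put $\zeta_i=-r$ for $i\in A$ and $\zeta_i=1$ otherwise. For $0\le j<J$ and $jn\le i<(j+1)n$, define

$$\sigma_i=\prod_{jn<k\le i}\zeta_k,\qquad g_j=\sum_{i=jn}^{(j+1)n-1}\sigma_i(e_i-e_{i+1}).$$

If window $j$ contains $k$ sign changes, then

$$\|g_j\|^2\le1+\frac{1+r}{1-r}(1-r^{2k})+r^{2k}<4.$$

Pad $g_j$ to norm $2$ by putting $h_j=g_j+s\sqrt{4-\|g_j\|^2}\,e'_j$. The loss of type $\theta$ is

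$$f_\theta(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\langle h_j,x\rangle^2-b\,\langle e_0,x\rangle.$$

The vectors $h_j$ in this sum have disjoint supports. The Hessian therefore has eigenvalues $\mu$ and $L$, and Assumption 1 holds.

Let $\nu^\star$ be the law of $\theta$ under which $b$ and $s$ are uniform and each index lies in $A$ with probability $\pi$, all independently. The *ideal client* has type $\theta\sim\nu^\star$ and $\chi^0=1$. For $t\ge1$ it has $\chi^t=1$ if $t\in A$. Otherwise $\chi^t$ is an independent Bernoulli variable with mean $\rho$. By (5),

$$\mathbb E[\chi^t\zeta_t]=0.\tag{6}$$

### B.2 One coordinate per round

**Lemma B.1.** Let $0\le t\le T$. Fix broadcasts $B^{0:t}$ whose vectors lie in $V_{t-1}$, and let $\mathcal C_t$ satisfy condition 2 of Definition 1. For the ideal client, every vector in $\mathbb E[\chi^t\,\mathcal C_t(f_\theta,\chi^{0:t},B^{0:t})]$ lies in $V_t$.

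*Proof.* By condition 2, an orthogonal map that preserves $f_\theta$ and the broadcasts fixes every vector in the message.

Suppose $t=0$. If $b=0$, the map $-I$ preserves $f_\theta$, so the message vectors vanish. If $b=1$, the map that fixes $e_0$ and negates $e_0^\perp$ preserves $f_\theta$, so they lie in $V_0$.

Now let $t\ge1$ and $V=V_{t-1}$. For $j\equiv b$, write $h_j=v_j+w_j$ with $v_j\in V$ and $w_j\perp V$. The $w_j$ are nonzero and pairwise orthogonal, and $\|w_j\|^2=4-\|v_j\|^2$. Let $\mathcal G$ be the $\sigma$-algebra generated by $b$, $A\cap[1,t-1]$ and $\chi^{0:t-1}$. The $v_j$ are $\mathcal G$-measurable. Let $c$ be one vector of the message sent when $\chi^t=1$.

*Step 1: the form of $c$.* The map that fixes $V+\operatorname{span}(w_j)_j$ and negates its orthogonal complement preserves $f_\theta$. Hence $c=v+\sum_jc_jw_j$ with $v\in V$. If $jn\ge t$, then $v_j=0$, so the reflection along $w_j$ also preserves $f_\theta$. Thus $c_j=0$ for these $j$.

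*Step 2: $v$ and the $c_j$ are $\mathcal G$-measurable.* Take two clients in the same atom of $\mathcal G$, with types $\theta$ and $\tilde\theta$. The orthogonal families $(w_j)$ and $(\tilde w_j)$ have equal norms. So some orthogonal $U$ fixes $V$ pointwise and maps each $w_j$ to $\tilde w_j$. Then $f_{\tilde\theta}=f_\theta\circ U^\top$, and condition 2 gives $\tilde c=Uc=v+\sum_jc_j\tilde w_j$.

*Step 3: cancellation.* It remains to show that $\mathbb E[\chi^tw_j\mid\mathcal G]$ is a multiple of $e_t$ when $jn<t$. The $e'_j$-coordinate has mean zero because of the independent sign $s$.

The $e_i$-coordinate with $i>t$ can be nonzero only if $jn<t<(j+1)n$. In that case it is a fixed linear combination of products $\sigma_{t-1}\zeta_t\zeta_{t+1}\cdots\zeta_k$ with $k\ge t$. The pair $(\chi^t,\zeta_t)$ is independent of $\mathcal G$ and the later $\zeta_k$ taken together. By (6), the conditional mean is zero. ∎

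### B.3 The solution is spread out

**Lemma B.2.** Let $x^\star$ minimize $f=\mathbb E_{\theta\sim\nu^\star}f_\theta$. Then $\|x^\star\|\ge1/(2L)$ and, for $J$ large enough,

$$\operatorname{dist}^2(x^\star,V_T)\ge\delta_T\|x^\star\|^2,\qquad\delta_T:=\tfrac1{60}e^{-100T/T_\star}.$$

*Proof.* The first claim follows from $\nabla f(0)=-e_0/2$.

Put $L_0=(L-\mu)/8$. Since $\kappa\ge9$, we have $L_0\ge L/9\ge\mu$. Averaging over $s$ decouples the padding coordinates, so they vanish at $x^\star$. On the other coordinates,

$$2f(x)=\mu\|x\|^2+L_0\sum_j\mathbb E\langle g_j,x\rangle^2-x_0 .$$

Let $Q(a,a')$ be the minimum of

$$L_0\,\mathbb E\langle g_j,x\rangle^2+\mu\sum_{jn<i<(j+1)n}x_i^2$$

over the interior coordinates of a window with end values $a$ and $a'$. This is a quadratic form $q_0a^2-2qaa'+q_1a'^2$. It is the same for all windows, with $a'=0$ in the last one.

With probability at least $3/4$ a window has no sign change, and then $\langle g_j,x\rangle=a-a'$. Hence $Q(1,-1)\ge3L_0$. Setting the interior to $1$ gives $Q(1,1)\le(n-1)\mu$. Setting it to $0$, and using $\sigma_i\in[-\frac12,1]$, gives $Q(1,1)\le\frac14\cdot\frac94L_0$. Therefore

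$$q=\frac{Q(1,-1)-Q(1,1)}4\ge\frac{L_0}2,\qquad0<\eta:=\frac{Q(1,1)+\mu}q\le\min\Big\{\frac{18n}\kappa,\,4\Big\}.$$

Define $\vartheta>0$ by $2\cosh\vartheta=2+\eta$. Then $\vartheta\le\sqrt\eta\le2$. Since $n\ge1/(16p)$,

$$\frac\vartheta n\le\min\Big\{32p,\ 17\sqrt{\frac p\kappa}\Big\}\le\frac{49}{T_\star}.\tag{7}$$

Let $a_j=x^\star_{jn}$ and $a_J=0$. Optimality gives $a_{j-1}+a_{j+1}=(2+\eta)a_j$ for $1\le j<J$, so

$$a_j=a_0\,\frac{\sinh((J-j)\vartheta)}{\sinh(J\vartheta)}.$$

The $j$-th block of $n$ coordinates of $x^\star$ equals $a_j\phi+a_{j+1}\psi$. Here $\phi,\psi\in\mathbb R^n$ do not depend on $j$ or $J$, and their first entries are $1$ and $0$. Since $x^\star\ne0$, we have $a_0\neq0$.

The ratio $a_j/a_0$ lies in $[0,e^{-j\vartheta}]$ and tends to $e^{-j\vartheta}$ as $J\to\infty$. By dominated convergence, the share of $\|x^\star\|^2$ in the blocks $j\ge k$ tends to $e^{-2k\vartheta}$. For $k=\lfloor T/n\rfloor+1$ these blocks are orthogonal to $V_T$. By (7), $e^{-2k\vartheta}\ge e^{-4}e^{-98T/T_\star}>\delta_T$. ∎

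## C Proof of Theorem 4.1

Take $\rho=1/(8n-2)$, so that $\rho>p$, and take $J$ from Lemma B.2. Let $M$ be a multiple of $M_1=4(4n)^{Jn}(8n-2)^T$. Give type $\theta$ to exactly $M\nu^\star(\theta)$ clients.

Before round $t\in\{1,\dots,T\}$, group the clients into *cells* by type and record. Form $S^t$ as follows.

- From a cell with $t\in A$, take all clients.
- From any other cell, take exactly a fraction $\rho$ of the clients, including all its members in $R^t$.

If $R^t$ contains more than a fraction $\rho$ of some cell of the second kind, declare failure. From that round on, add no volunteers.

Until failure, induction shows that the empirical law of type and record equals the law of the ideal client. All required counts are integers by the choice of $M_1$. The cohort has size $\frac32\pi M\le6C$, so Assumption 2 holds.

A nonempty cell has at least $M/M_1$ clients. By Chebyshev's inequality it causes failure with probability at most $pM_1/((\rho-p)^2M)$. There are at most $M_1$ such cells in each round. So if $M$ is a multiple of a large enough multiple $M_0$ of $M_1$, no failure occurs with probability at least $3/5$.

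On that event, the list received in each round is exactly the expectation in Lemma B.1. Induction with condition 1 of Definition 1 gives $x^T\in V_T$. By Lemma B.2, $\mathbb E\|x^T-x^\star\|^2\ge\frac35\delta_T\|x^\star\|^2$. ∎

## D Linear Methods

### D.1 Proof of Theorem 4.2

A population of polynomial size cannot reproduce $\nu^\star$, so we reach $\nu^\star$ by polynomial extrapolation. Expected iterates were treated as polynomials in the problem parameters by Arjevani and Shamir (2016). Extrapolating in the number of repeated samples is an idea from quantum query complexity (Aaronson and Shi, 2004; Zhandry, 2012).

Take $\rho=p$, take $J$ from Lemma B.2, and put $K=T+2$. Consider populations with a fraction $\nu_\theta$ of each type $\theta$. The remaining clients are *idle*, with loss $\frac\mu2\|x\|^2$. Let $W^t$ be the set of non-idle clients with $t\in A$. Write $f^\nu$ for the average loss.

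**Step 1: the expected output is a polynomial in $\nu$.** First fix the method's random choice of coefficients. The indicator $\chi^t_m$ is independent of the past, and its mean depends only on the client's type. The noise has conditional mean zero. So the expected server list and the expected client lists obey a closed linear recursion, and clients of equal type have equal expected lists.

The vector $\nu$ enters this recursion only through the sum of messages, once per round and affinely. Hence $\mathbb Ex^T=X(\nu)$ for a polynomial $X$ of degree at most $T+1$. The recursion defines $X(\nu)$ for every real vector $\nu$.

At $\nu=\nu^\star$, the same recursion describes the noise-free method when the server receives the expected message of the ideal client. The noise-free method satisfies Definition 1 on quadratics. So Lemma B.1 gives $X(\nu^\star)\in V_T$.

Both conclusions survive averaging over the random choice of coefficients. The polynomial $G(\nu)=\nabla f^\nu(X(\nu))$ has degree at most $K$. By Lemma B.2,

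$$\|G(\nu^\star)\|\ge\mu\operatorname{dist}(x^\star,V_T)\ge\frac{\sqrt{\delta_T}}{2\kappa}.\tag{8}$$

**Step 2: a family of populations.** A random *team* has $16n$ clients, $4n$ for each pair $(b,s)$. Within each group of $4n$, every index $i$ is placed in the set $A$ of exactly one client, chosen uniformly and independently. The empirical type distribution $\hat\nu$ of a team has mean $\nu^\star$.

Draw $a$ independent teams, copy each one $k$ times, and leave the other clients idle. With $w=16nk/M$ and $u=aw\le1$, this gives

$$\nu=w(\hat\nu_1+\dots+\hat\nu_a).$$

Every such population has $|W^t|=uM/(4n)\le4C$.

Let $\varepsilon$ be the largest value of $\mathbb E\|x^T-x^\star\|^2/\|x^\star\|^2$ over these finitely many populations with $a\ge1$. Each has $0<\|x^\star\|\le1/(2\mu)$. Jensen's inequality therefore gives

$$\|G(\nu)\|\le L\|\mathbb Ex^T-x^\star\|\le\kappa\sqrt\varepsilon/2.\tag{9}$$

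For $a=0$ we have $G(0)=0$, so the same bound holds.

**Step 3: averaging over teams.** Write $G(\nu)=\sum_{j\le K}G_j(\nu,\dots,\nu)$, where $G_j$ is $j$-linear. Expand each argument as a sum over teams. Group the terms by the partition $\mathcal P$ of $\{1,\dots,j\}$ that records which arguments use the same team.

There are $a(a-1)\cdots(a-|\mathcal P|+1)$ terms with partition $\mathcal P$. Each has expectation $w^jc_{\mathcal P}$, where $c_{\mathcal P}$ does not depend on $a$ or $k$. Hence $\mathbb EG(\nu)=\Xi(u,w)$, where

$$\Xi(u,w)=\sum_{j\le K}\sum_{\mathcal P}c_{\mathcal P}\,w^{\,j-|\mathcal P|}\prod_{i=0}^{|\mathcal P|-1}(u-iw).$$

This polynomial has degree at most $K$. At $w=0$ only the partitions into singletons remain, and for them independence gives $c_{\mathcal P}=G_j(\nu^\star,\dots,\nu^\star)$. Thus $\Xi(1,0)=G(\nu^\star)$.

**Step 4: extrapolation.** Let $w_k=16nk/M$ for $1\le k\le4K^2$. Since $M\ge32K^4/p\ge256nK^4$, we have $w_k\le1/(4K^2)$.

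By (9), $\|\Xi(u,w_k)\|\le\kappa\sqrt\varepsilon/2$ at every multiple $u$ of $w_k$ in $[0,1]$. Lemma A.1 gives $\|\Xi(1,w_k)\|\le\kappa\sqrt\varepsilon$. Applying the lemma again to $\Xi(1,\cdot)$ on $[0,w_{4K^2}]$ gives $\|G(\nu^\star)\|\le2\kappa\sqrt\varepsilon$.

Comparing with (8) yields $\varepsilon\ge\delta_T/(16\kappa^4)$, which proves the theorem. ∎

### D.2 Proof of Corollary 4.3

Let $T$ be the largest integer strictly below $\frac1{500}T_\star\log\frac1\varepsilon$. A method that stops earlier can hold its output until round $T$. We have $T+2\le T_\star\log\frac1\varepsilon$ and $e^{-100T/T_\star}>\varepsilon^{1/5}$. Also $1000\kappa^4\le\kappa^8\le\varepsilon^{-4/5}$. So Theorems 4.1 and 4.2 both give a relative error greater than $\varepsilon$. ∎

## E Analysis of Algorithm 1

Put $\Lambda=\lambda+\mu$ and $\mu'=\lambda\mu/\Lambda\ge\mu/2$. For a center $c$, define

$$P(x)=f(x)+\tfrac\lambda2\|x-c\|^2,\qquad\Phi(c)=\min P,\qquad D(c)=\min\mathcal M.$$

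The Moreau envelope $\Phi$ is $\lambda$-smooth and $\mu'$-strongly convex, with minimizer $x^\star$ and minimum $f^\star=f(x^\star)$. The function $D\le\Phi$ is quadratic, with Hessian $\mu'I$ and gradient $\lambda(c-z)$. We also have $\mathcal M(x)=D(c)+\frac\Lambda2\|x-z\|^2$. Call $\Gamma=\Phi(c)-D(c)$ the *gap*.

### E.1 The outer loop

**Lemma E.1.** Suppose that, from any starting state, an epoch multiplies the gap by at most $1/60$ in expectation. Then (3) holds.

*Proof.* Let $D_k$ be the function $D$ in step 2 of iteration $k$. Put

$$g^k=\nabla D_k(c^k),\quad\delta_k=\Phi(c^k)-D_k(c^k),\quad s^k=c^k-y^k,\quad v^k=c^k+s^k/\alpha .$$

With $\gamma=1/(4\lambda)$ we have $\alpha^2=\gamma\mu'$ and $\alpha\le\frac12$. The updates become

$$y^{k+1}=c^k-\gamma g^k,\quad s^{k+1}=\beta(s^k-\gamma g^k),\quad v^{k+1}=(1-\alpha)v^k+\alpha c^k-\tfrac\gamma\alpha g^k.$$

Define

$$E_k=\Phi(y^k)-f^\star+\tfrac{\mu'}2\|v^k-x^\star\|^2,\qquad Z_k=\Phi(c^k)-f^\star+\frac{\|s^k\|^2}{2\gamma\beta}.$$

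*Descent.* Applying (4) to $\Phi-D_k$ gives $\|\nabla\Phi(c^k)-g^k\|^2\le2\lambda\delta_k$. By smoothness and Young's inequality,

$$\Phi(y^{k+1})\le D_k(c^k)+2\delta_k-\tfrac34\gamma\|g^k\|^2.$$

Expanding the square gives

$$\begin{aligned}\tfrac{\mu'}2\|v^{k+1}-x^\star\|^2={}&(1-\alpha)\tfrac{\mu'}2\|v^k-x^\star\|^2+\alpha\big(D_k(x^\star)-D_k(c^k)\big)\\&-(1-\alpha)\langle g^k,s^k\rangle+\tfrac\gamma2\|g^k\|^2-\tfrac{\alpha(1-\alpha)}{2\gamma}\|s^k\|^2.\end{aligned}$$

Add these two relations, and use $D_k(x^\star)\le f^\star$ and $D_k(c^k)-\langle g^k,s^k\rangle\le\Phi(y^k)$. The result is

$$E_{k+1}\le(1-\alpha)E_k+2\delta_k-\tfrac\gamma4\|g^k\|^2-\tfrac\alpha{4\gamma}\|s^k\|^2.\tag{10}$$

*The gap at the next center.* Put $\bar\delta_k=\Phi(c^{k+1})-D_k(c^{k+1})$. By convexity of $D_k$,

$$\bar\delta_k\le\Phi(c^{k+1})-\Phi(c^k)+\delta_k-\langle g^k,c^{k+1}-c^k\rangle.$$

Here $c^{k+1}-c^k=\beta s^k-(1+\beta)\gamma g^k$. Squaring the recursion for $s^k$ gives

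$$-\beta\langle g^k,s^k\rangle\le\frac{\|s^{k+1}\|^2}{2\gamma\beta}-\frac{\beta\|s^k\|^2}{2\gamma}.$$

Since $1/\beta-\beta=4\alpha/(1-\alpha^2)\le6\alpha$, we obtain

$$\bar\delta_k\le Z_{k+1}-Z_k+\delta_k+2\gamma\|g^k\|^2+\tfrac{3\alpha}\gamma\|s^k\|^2.\tag{11}$$

*The Lyapunov function.* Put $\Psi^k=E_k-Z_k/12+5\delta_k$. Given the state after iteration $k$, the hypothesis gives $\mathbb E\delta_{k+1}\le\bar\delta_k/60$. Combining (10), (11) and $Z_k\ge0$,

$$\mathbb E\Psi^{k+1}\le(1-\alpha)E_k-\tfrac1{12}Z_k+\tfrac{25}{12}\delta_k\le(1-\alpha)\Psi^k.$$

Since $s^k=\frac\alpha{1+\alpha}(v^k-y^k)$, strong convexity gives $\|s^k\|^2/\gamma\le4E_k/(1+\alpha)^2$. By (4),

$$Z_k\le2E_k+\lambda\|s^k\|^2+\frac{2E_k}{1-\alpha^2}\le6E_k.$$

Hence $\Psi^k\ge E_k/2\ge\frac\mu8\|y^k-x^\star\|^2$.

Initially $E_0\le L\|x^\star\|^2$ and $\delta_0\le\|\nabla f(0)\|^2/(2\Lambda)\le\frac12\kappa L\|x^\star\|^2$. So $\Psi^0\le4\kappa L\|x^\star\|^2$, and (3) follows. ∎

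### E.2 Proof of Theorem 5.1

Consider one round, and mark updated quantities by $+$. Let $d_m$ be the tangent of $F_m$ at $z$ minus $\ell_m$. Then $d_m(z)\ge0$ and $\sum_md_m(z)=P(z)-D(c)\ge\Gamma$. Applying (4) to $F_m-\ell_m$ gives $\|\nabla d_m\|^2\le\frac{2L}Md_m(z)$. Therefore

$$\Gamma-\Gamma^+=\sum_{m\in S}d_m(z)-\frac1{2\Lambda}\Big\|\sum_{m\in S}\nabla d_m\Big\|^2\ge\Big(1-\frac{|S|}{16C}\Big)\sum_{m\in S}d_m(z).$$

Since $R\subseteq S$ and $|S|\le|R|+6C$,

$$\Gamma-\Gamma^+\ge\frac12\sum_{m\in R}d_m(z)-\frac{(|R|-2C)_+}{16C}\sum_{m=1}^Md_m(z).$$

We have $\mathbb E(|R|-2C)_+\le\operatorname{Var}|R|/(4C)\le\frac14$ and $1/C\le p$. It follows that $\mathbb E\Gamma^+\le(1-p/4)\Gamma$. After $N$ rounds the factor is at most $e^{-17/4}<1/60$, and Lemma E.1 applies. ∎

### E.3 Proof of Theorem 5.3

Put $\xi=p/(4N)$, $a_i=\xi i$ and $A_i=a_1+\dots+a_i$, with $A_0=0$. For $1\le i\le N$,

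$$\tau=a_i/A_i,\qquad a_i\le p/4,\qquad a_i^2\le2\xi A_i,\qquad A_i\le Na_i,\qquad A_N\ge125.$$

Let $\Gamma_i$ and $\Pi_i=P(w)-\Phi(c)$ be the values after round $i$ of an epoch. In round $i$, write $d_m=\hat\ell_m-\ell_m$ for every $m\in[M]$, and put $\Delta=z^+-z$.

*Dual progress.* By the minimax theorem, $z^+$ minimizes $\mathcal M(x)+\sum_{m\in S}(d_m(x))_+$, and the minimum value is the new $D(c)$. In particular $\Gamma_i\le\Gamma_{i-1}$. Since $R\subseteq S$ and $a_i\le p$,

$$\Gamma_{i-1}-\Gamma_i=\tfrac\Lambda2\|\Delta\|^2+\sum_{m\in S}(d_m(z^+))_+\ge\tfrac\Lambda2\|\Delta\|^2+\frac{a_i}p\sum_{m\in R}d_m(z^+).\tag{12}$$

*Primal progress.* The convex function $\mathcal M+\sum_md_m$ lies below $P$. At any point $x$ it is within $\frac L2\|x-\hat x\|^2$ of $P$. Since $w^+-\hat x=\tau\Delta$,

$$A_i\Pi_i\le A_{i-1}\Pi_{i-1}-a_i\Gamma_{i-1}+a_i\sum_{m=1}^Md_m(z^+)+\big(\tfrac\Lambda8+\xi L\big)\|\Delta\|^2.\tag{13}$$

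*Sampling error.* The random affine function $e=\frac1p\sum_{m\in R}d_m-\sum_md_m$ has conditional mean zero. By Young's inequality,

$$-a_ie(z^+)\le-a_ie(z)+\tfrac\Lambda4\|\Delta\|^2+\tfrac{a_i^2}\Lambda\|\nabla e\|^2.$$

Put $Y_i=A_i\Pi_i+\Gamma_i$. Combining (12) and (13) and taking conditional expectations gives

$$\mathbb EY_i\le Y_{i-1}-a_i\Gamma_{i-1}-\big(\tfrac\Lambda8-\xi L\big)\mathbb E\|\Delta\|^2+\tfrac{a_i^2}\Lambda\mathbb E\|\nabla e\|^2.\tag{14}$$

Independence and (4) give

$$\mathbb E\|\nabla e\|^2\le\frac{2L}{pM}\sum_md_m(\hat x)\le\frac{2L}{pM}\big(\Gamma_{i-1}+P(\hat x)-\Phi(c)\big).$$

By (4) again, every outcome satisfies $P(\hat x)-\Phi(c)\le2\Pi_i+(L+\lambda)\tau^2\|\Delta\|^2$. Our parameters give $\frac{2La_i^2}{\Lambda pM}\le\frac{A_i}{8N}$. So the last term of (14) is at most

$$\frac{a_i}8\Gamma_{i-1}+\frac1{4N}\mathbb EY_i+\xi(L+\lambda)\mathbb E\|\Delta\|^2.$$

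Since $\xi\le p^2/4000$, we have $\xi(2L+\lambda)\le\Lambda/8$, and the terms in $\|\Delta\|^2$ can be dropped. Taking full expectations,

$$\Big(1-\frac1{4N}\Big)\mathbb EY_i\le\mathbb EY_{i-1}-\frac78a_i\,\mathbb E\Gamma_{i-1}.$$

Multiply by $(1-\frac1{4N})^{i-1}$, which is at least $\frac34$, and sum over $i$. Since $Y_0=\Gamma_0$, $Y_N\ge0$ and the gap never increases, $\frac{21}{32}A_N\,\mathbb E\Gamma_N\le\Gamma_0$. Thus $\mathbb E\Gamma_N\le\Gamma_0/60$, and Lemma E.1 gives (3). Finally, $N/\alpha=\mathcal O(1/p+\sqrt\kappa)$, which gives the stated number of rounds. ∎
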